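# DISTRIBUTION NETWORK FLOWS WITH RECYCLING: A SUBQUADRATIC APPROXIMATION METHOD

Claude

*Autonomous unpublished manuscript*

In a distribution network, some nodes divide their flow in prescribed ratios that sum to one. We give a randomized approximation method for such networks that allows arbitrary directed cycles. Suppose there are $m$ arcs, and let $U$ bound the data, the reciprocals of the ratios and capacities, and some optimal flow. In $m^{35/18}(\varepsilon^{-1}\log(mU/\delta))^{O(1)}$ arithmetic operations, the method solves the maximum flow problem and the minimum cost problem with nonnegative costs. It allows a relative error $\varepsilon$ in the capacities, demands and objective, and an additive error $\delta$ in the balance equations and objective. Without capacities and demands, only the error $\delta$ remains. As a consequence, a discounted Markov decision process with $m$ nonzero transition probabilities can be solved to high accuracy in $m^{35/18}$ operations, up to factors polylogarithmic in the size, horizon and accuracy.

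*Keywords:* Network flow; Distribution network; Markov decision process; Interior point method; Preconditioning

## 1 INTRODUCTION

Fang and Qi [13] introduced distribution networks to describe processes in which material is either routed freely or divided in fixed proportions. They asked whether the resulting problems can be solved more efficiently than general linear programs, and in particular whether they admit strongly polynomial algorithms. The second question has recently been answered for all linear programs by OpenAI; see [18] for an account and an improved, still very large, exponent. In this paper, we study the first question.

Networks with proportionality constraints can express arbitrary linear programs [16]. Even one layer of splitting nodes with capacities expresses packing programs, and solving these to high accuracy is as hard as solving sparse linear equations [17]. We therefore allow a small relative error in capacities and demands. For acyclic networks, Holzhauser and Krumke [15] approximate the maximum flow within a factor $1-\varepsilon$ in $O(\varepsilon^{-2}m^2\log m)$ operations, with no additive error. Their subproblem is solved by one pass through the network. Once material is recycled through splitting nodes, that subproblem becomes a general Markov decision process (MDP). For MDPs, value iteration and its refinements [20] depend polynomially on the horizon, while the interior point methods of [5,8] take at least quadratic time even on sparse instances.

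We show that the exponent can be lowered to $35/18$, with arbitrary recycling. The method is randomized, requires the ratios at each node to sum to one, and permits an additive error in the balance equations and objective. Its dependence on this error and on the magnitudes involved is polylogarithmic. Its dependence on the relative error is polynomial, and disappears when there are no capacities or demands. To our knowledge, no subquadratic bound with polylogarithmic dependence on the horizon was known even for MDPs with two actions per state and two outcomes per action.

The problems and the main theorem are stated in Section 2, and a damped model is introduced in Section 3. As in the work of Daitch and Spielman [10] on generalized flows, we combine path following with a special linear solver. Our Newton matrices, however, are not M-matrices. Section 4 establishes the property that we use instead: the matrix of relative sensitivities of flows to routing decisions is the sum of a matrix of low rank and a matrix with bounded entries and small row and column sums. Section 5 turns this into a fast solver. Sections 6 and 7 complete the algorithm, and some final remarks follow.

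Several tools are borrowed. We use the directed Laplacian solvers of [6,7]. Stopping random walks at sampled nodes, and choosing these nodes to limit congestion, are ideas from work on undirected electrical flows [4,12]. Our low rank corrections follow [2,11,14], and we recover and sample matrix entries as in [9] and [3].

## 2 NODES, ARCS AND FLOW PROBLEMS

Let $G=(N\cup\{0\},A)$ be a directed network with $m\ge2$ arcs, in which node $0$ is a sink. For $i\in N$, let $E(i)$ be the set of entering arcs, $L(i)\neq\emptyset$ the set of leaving arcs, and $b_i\ge0$ the supply. We write $t(e)$ for the tail of arc $e$, and $x(F)=\sum_{e\in F}x_e$. There are two kinds of nodes in $N$.

1. *O*-nodes route their flow freely, subject to
$$x(L(i))=b_i+x(E(i)).\tag{2.1}$$

2. *D*-nodes satisfy (2.1) and also
$$x_e=k_e\,x(L(i))\quad\forall e\in L(i),\tag{2.2}$$
where $k_e>0$ and $\sum_{e\in L(i)}k_e=1$.

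A *flow* is a vector $x\ge0$ satisfying these equations. A *$\delta$-flow* is a vector $x\ge 0$ satisfying (2.2) exactly and each equation (2.1) within $\delta$. We consider three problems.

**A. Minimum distribution cost problem.** Given $c,d\ge0$ and capacities $u_e\in(0,\infty]$,
$$\min\ c^Tx\quad\text{subject to}\quad x\text{ is a flow},\quad d\le x\le u.$$
This includes problem (4.4) of [13]. A termination node is joined to node $0$ by an arc whose lower bound is its demand. A variable source is fed by a new *O*-node that may send its unused supply to node $0$.

**B. Maximum distribution flow problem.** All supplies vanish except at one *O*-node $s$, whose supply is a variable $x_s\in[0,u_s]$. Maximize $x_s$ over flows with $x\le u$.

**C. Uncapacitated routing problem.** This is Problem A with $d=0$ and $u=\infty$.

For $U\ge2$, an instance is *$U$-bounded* if its finite data are at most $U$, its ratios and capacities are at least $1/U$, and it has an optimal solution with entries at most $U$. We denote the optimal value by OPT. Operations are arithmetic operations, square roots and comparisons on real numbers, and random choices.

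**THEOREM 2.1 (Subquadratic Distribution Flows)** *Let $\varepsilon,\delta\in(0,1/2]$. For $U$-bounded instances, a randomized algorithm finds, with probability at least $1-\delta$,*

(i) *for Problem A, a $\delta$-flow with $(1-\varepsilon)d\le x\le(1+\varepsilon)u$ and $c^Tx\le(1+\varepsilon)\mathrm{OPT}+\delta$;*

(ii) *for Problem B, a $\delta$-flow that respects all capacities and has value at least $(1-\varepsilon)\mathrm{OPT}-\delta$;*

(iii) *for Problem C, a positive $\delta$-flow with $c^Tx\le\mathrm{OPT}+\delta$.*

*The number of operations is $m^{35/18}(\varepsilon^{-1}\log(mU/\delta))^{O(1)}$ in* (i) *and* (ii), *and $m^{35/18}\log^{O(1)}(mU/\delta)$ in* (iii).

**COROLLARY 2.2 (Markov Decision Processes)** *Consider an MDP with $m$ nonzero transition probabilities, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. With probability at least $1-\delta$, a stationary randomized policy whose value is within $\delta$ of optimal at every state can be found in*
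$$m^{35/18}\log^{O(1)}\frac{m}{(1-\gamma)\delta}$$
*operations.*

Both results are proved in Section 7.

## 3 DAMPED NETWORKS

In a *damped network*, every *O*-node has exactly two leaving arcs, and (2.1) is replaced by
$$x(L(i))=b_i+(1-\eta)\,x(E(i))\tag{3.1}$$
for some $\eta\in(0,1)$. Nonnegative solutions of (2.2) and (3.1) are *damped flows*.

A *routing* $\pi$ assigns positive fractions with sum one to the arcs leaving each node, with $\pi_e=k_e$ at *D*-nodes. Define
$$P_{ij}=(1-\eta)\sum_{e\in L(i)\cap E(j)}\pi_e\quad(i,j\in N).$$
The routing determines the throughputs and the damped flow by
$$y=(I-P^T)^{-1}b,\qquad x^\pi_e=\pi_e\,y_{t(e)}.\tag{3.2}$$
Every positive damped flow arises in this way. Let $x^0$ be the flow obtained when all *O*-nodes split evenly.

A damped network is *$U$-regular* if $1/\eta$, $\sum_i b_i$ and all finite data are at most $U$, and $u_e,x^0_e\ge1/U$ for all $e$. Summing (3.1) then gives $\|x\|_1\le U^2$ for every damped flow. In Sections 3–6, the network is damped and $U$-regular.

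We need two published results. Norms without a subscript are Euclidean or spectral.

**FACT 3.1 (Diagonally Dominant Systems [6,7])** *Let $P\ge0$ be a square matrix with at most $m$ rows and $m$ nonzero entries, whose row sums are at most $1-\eta$. For any $v$ and $\zeta\in(0,1/2]$, the vectors $(I-P)^{-1}v$ and $(I-P^T)^{-1}v$ can be computed within $\zeta\|v\|$, with probability at least $1-\zeta$, in $m\log^{O(1)}(m/(\eta\zeta))$ operations.*

**FACT 3.2 (Matrix Bernstein Inequality [21, Theorem 1.6])** *Let $X_i$ be independent $n_1\times n_2$ random matrices with mean zero and $\|X_i\|\le a$. If $\sum\mathbb E X_iX_i^T$ and $\sum\mathbb E X_i^TX_i$ have norm at most $v$, then*
$$\Pr\Big[\Big\|\sum X_i\Big\|\ge t\Big]\le(n_1+n_2)\exp\Big(-\frac{t^2}{2v+2at/3}\Big).$$

The following conventions keep track of inexact solutions. Put $\Lambda=\varepsilon^{-1}\log(mU/\delta)$, and let $\tilde O$ hide fixed powers of $\Lambda$. A quantity is *moderate* if it is at most $\exp(\Lambda^{O(1)})$. An error is *negligible* if, for any prescribed constant $C$, it can be made smaller than $\exp(-\Lambda^C)$ by raising the power hidden in $\tilde O$. "With high probability" means with negligible failure probability. The letter $\ell$ denotes an integer that is a sufficiently large power of $\lceil\Lambda\rceil$.

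A matrix $C$ of moderate norm *has cost $Q$* if $Cv$ and $C^Tv$ can be computed in $\tilde O(Q)$ operations, with high probability and with error a negligible multiple of $\|v\|$. Any preprocessing is counted separately. A negligible error remains negligible after multiplication by a moderate number. Hence sums and products of $\tilde O(1)$ matrices of cost $Q$ have cost $Q$. Our procedures are nested only to a bounded depth, so their accuracies can be fixed successively from the outermost one inward.

## 4 STRUCTURE OF THE SENSITIVITY MATRIX

Fix a routing $\pi$ with flow $x$ and throughputs $y$. Write a direction that preserves (2.2) and (3.1) as $(x_e\xi_e)_{e\in A}$, and let $\rho_i$ be the relative change of $y_i$. Then
$$\xi_e=\rho_{t(e)}+\theta_e,\qquad y_i\rho_i=(1-\eta)\sum_{e\in E(i)}x_e\xi_e,\tag{4.1}$$
where $\theta$ vanishes on arcs leaving *D*-nodes and $\sum_{e\in L(j)}\pi_e\theta_e=0$ at each *O*-node $j$. Label the arcs leaving $j$ as $e,e'$ with $\pi_e\le\pi_{e'}$. We can then write
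$$\theta_e=z_j,\qquad\theta_{e'}=-z_j\pi_e/\pi_{e'}.\tag{4.2}$$
For given $z$, (4.1) is a system for $(y_i\rho_i)$ with the nonsingular matrix $I-P^T$. Thus the possible vectors $\xi$ are exactly those of the form $\xi=Jz$. We call $J$ the *sensitivity matrix*.

For a set $H\subseteq N$ of *held nodes*, define $J_H$ in the same way with the following changes. For $i\in H$, replace $z_i$ (if present) by zero, put $\rho_i=0$, and omit the second equation of (4.1). The matrix of the resulting system is a principal submatrix of $I-P^T$. By Fact 3.1, $J$ and $J_H$ have cost $m$ whenever all $1/x_e$ are moderate.

As an illustration, take a long line of *O*-nodes, each sending half of its flow to either neighbour, with supply and sink at one end and very little damping. A decision at one node affects all flows further along the line, so $J$ is dense and badly conditioned. Holding regularly spaced nodes breaks it into small blocks. We show that a comparable decomposition exists for every network and routing.

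Let $Y=\operatorname{diag}(y)$ and $P^*=Y^{-1}P^TY$. By (3.2), the row sums of $P^*$ are at most one, and its powers tend to zero. It is the transition matrix of a terminating *backward walk*, which traces material toward its origin. Let $r_H(i,j)$ be the probability that this walk, started at $i$, visits $j$ before visiting $H$. Time zero counts as a visit, and $r_H(i,j)=0$ if $i$ or $j$ is in $H$.

**THEOREM 4.1 (Structure of the Sensitivity Matrix)** *For every routing and every $H\subseteq N$,*

(i) $J^TJ\succeq I/2$;

(ii) $\operatorname{rank}(J-J_H)\le2|H|$;

(iii) $|(J_H)_{fj}|\le2\,r_H(t(f),j)$ *for every arc $f$ and O-node $j$.*

*Proof* (i) By (4.2), $|z_j|\le|\xi_e-\xi_{e'}|$, so $z_j^2\le2(\xi_e^2+\xi_{e'}^2)$. Sum over $j$.

(ii) Suppose that $z$ and the solution $\rho$ of (4.1) both vanish on $H$. Then $Jz=J_Hz$. These are at most $2|H|$ linear conditions on $z$.

(iii) Column $j$ vanishes if $j\in H$. Otherwise, let $\xi,\rho$ solve the held system for the unit vector $z$ at $j$. Consider the forward walk with matrix $P$, killed on entering $H$. Let $a$ and $a'$ be its probabilities of returning to $j$ after choosing $e$ and $e'$, respectively, including the damping on that first arc. Both are less than one.

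A walk started at $j$ visits $j$ an expected $1/(1-\pi_ea-\pi_{e'}a')$ times. The perturbation (4.2) adds the amount $x_e$ to $e$ and removes the same amount from $e'$. Therefore
$$\rho_j=\frac{x_e(a-a')}{y_j(1-\pi_ea-\pi_{e'}a')}=\frac{\pi_e(a-a')}{\pi_e(1-a)+\pi_{e'}(1-a')}.$$
Since $\pi_e\le\pi_{e'}$, the last numerator lies between $-\pi_e(1-a)$ and $\pi_{e'}(1-a')$. Hence $|\rho_j|\le1$ and $|\xi_e|,|\xi_{e'}|\le2$.

Put $g_j=2$ and $g_i=|\rho_i|$ for $i\ne j$. Then $|\xi_f|\le g_{t(f)}$ for all $f$, and $g$ vanishes on $H$. By (4.1), $g_i\le(P^*g)_i$ for $i\notin H\cup\{j\}$. Iterating this inequality until the backward walk terminates or reaches $H\cup\{j\}$ gives $g_i\le2r_H(i,j)$. ■

We next choose $H$ to make both the row sums and the column sums small. Let $\omega_i$, $i\in N$, be positive integers with sum $n$. Let $1\le\kappa\le n$, and put
$$\sigma=n/\kappa,\qquad\mu_H(j)=\sum_i\omega_i\,r_H(i,j).$$

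**ALGORITHM 4.1 (Choose Held Nodes)** *Start with $H=\emptyset$ and $F=N$.*

Step 1 *Add each node of $F$ to $H$ independently with probability $\min\{1,\ell\kappa/|F|\}$.*

Step 2 *Estimate $\mu_H(j)$ within a factor of two for all $j\notin H$.*

Step 3 *Delete from $F$ the nodes of $H$ and the nodes whose estimate is at most $\sigma/2$. If $F\neq\emptyset$, return to Step* 1.

**THEOREM 4.2 (Few Held Nodes Suffice)** *Suppose that $n$ and all $1/x_e$ are moderate. With high probability, Algorithm* 4.1 *takes $\tilde O(m)$ operations and returns a set of size $\tilde O(\kappa)$ such that*
$$\sum_jr_H(i,j)\le\sigma\quad\forall i,\qquad\mu_H(j)\le\sigma\quad\forall j.\tag{4.3}$$

*Proof* We first claim that, with high probability, after Step 1,
$$\sum_{j\in F}r_H(i,j)\le\frac{|F|}{8\kappa}\quad\forall i.\tag{4.4}$$
If the sampling probability is one, the sum vanishes. Otherwise put $s=|F|/(16\kappa)\ge1$. For any fixed walk that visits at least $\lceil s\rceil$ distinct nodes of $F$, the sample misses the first $\lceil s\rceil$ of them with probability at most $e^{-\ell/16}$.

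Average over walks, and apply Markov's inequality and a union bound over $i$. With high probability over the sample, the walk from any $i$ visits $\lceil s\rceil$ or more distinct nodes of $F$ before $H$ with probability at most $1/n$. The left side of (4.4) is the expected number of such nodes. It is therefore at most $s+1\le2s$, as claimed.

The numbers $r_H(i,j)$ do not increase as $H$ grows. In the first round, (4.4) thus gives the first part of (4.3). A node leaves $F$ only when $\mu_H(j)\le\sigma$, which gives the second part. Moreover, (4.4) implies $\sum_{j\in F}\mu_H(j)\le\sigma|F|/8$, while each surviving node has $\mu_H(j)\ge\sigma/4$. So $|F|$ is at least halved in every round. By Chernoff's bound, each round adds $O(\ell\kappa)$ nodes with high probability.

It remains to implement Step 2, which we do by the device used for escape probabilities in [7]. Restrict $Y$, $P^*$ and $\omega$ to $N\setminus H$, and put $M=Y(I-P^*)$. The matrix of expected visits is $\Gamma=(I-P^*)^{-1}=M^{-1}Y$, and
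$$\mu_H(j)=(\Gamma^T\omega)_j/\Gamma_{jj}.$$
Both $\Gamma$ and $M^{-1}$ have cost $m$, so one product gives all numerators.

The matrix $M$ has nonpositive off-diagonal entries and nonnegative row and column sums. Hence $(M+M^T)/2=C^TC$, where $C$ consists of a weighted incidence matrix and a diagonal matrix and has $O(m)$ nonzero entries. If $\mathbf e_j$ is the $j$th unit vector, then
$$\Gamma_{jj}=y_j(M^{-1})_{jj}=y_j\|CM^{-1}\mathbf e_j\|^2.$$
Multiplying $CM^{-1}$ on the left by $\ell$ random sign vectors estimates all these squared norms within a factor $1\pm1/3$, with high probability [1]. Numerators and denominators are at least one, so negligible errors do not affect the required factor of two. ■

## 5 SOLVING THE NEWTON SYSTEM

In this section, $n$ is moderate, all matrices have $O(n)$ rows and columns, and
$$\kappa=n^{4/9},\qquad\sigma=n^{5/9}.$$
We may assume that $n$ exceeds any fixed power of $\Lambda$ that we need, since otherwise all systems can be tabulated and solved directly in $\tilde O(1)$ operations. We begin with two standard lemmas.

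**LEMMA 5.1 (Preconditioning)** *Let $M,M'$ be symmetric positive definite matrices of order $O(Q)$ whose norms and inverse norms are moderate. Suppose $aM'\preceq M\preceq bM'$ for known $a,b>0$ with $b/a$ moderate. If $M$ and $M'^{-1}$ have cost $Q$, then $M^{-1}$ has cost $Q\sqrt{b/a}$.*

*Proof* We may assume $\chi=b/a\ge4$. Put $\varrho=(\sqrt\chi-1)/(\sqrt\chi+1)$. To solve $Mv=h$, start from zero and iterate
$$v_{t+1}=v_t+(1+\varrho)^2b^{-1}M'^{-1}(h-Mv_t)+\varrho^2(v_t-v_{t-1}).$$
The matrix $b^{-1}M'^{-1}M$ has eigenvalues $\lambda\in[1/\chi,1]$ and an eigenbasis of moderate condition number. In each eigendirection, the error recurrence has characteristic polynomial
$$X^2-\big(1+\varrho^2-(1+\varrho)^2\lambda\big)X+\varrho^2,$$
whose two roots have modulus $\varrho$. Thus the initial error, and any error made in an iteration, is multiplied after $t$ steps by at most $(t+1)\varrho^t$ times a moderate number. It follows that $\tilde O(\sqrt\chi)$ iterations, each with negligible error, suffice. ■

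**LEMMA 5.2 (Row Sampling)** *Let $\alpha>0$ and $0<q\le1$. Suppose every row of $C(C^TC+\alpha^2I)^{-1/2}$ has squared norm at most $q/\ell$. Form $C'$ by keeping each row of $C$ independently with probability $q$ and dividing it by $\sqrt q$. With high probability,*
$$\tfrac12(C^TC+\alpha^2I)\preceq C'^TC'+\alpha^2I\preceq\tfrac32(C^TC+\alpha^2I).$$

*Proof* Let $v_i^T$ be the rows in the hypothesis, so that $\sum v_iv_i^T\preceq I$. Let $s_i$ indicate that row $i$ is kept. Apply Fact 3.2 to $(s_i/q-1)v_iv_i^T$, with $a=v=1/\ell$ and $t=1/2$. ■

Call a matrix $C$ *easy* if both $C$ and $(C^TC+\kappa^2I)^{-1}$ have cost $n$. We record three properties.

(a) If $C$ is easy, so is $C^T$, because
$$(CC^T+\kappa^2I)^{-1}=\kappa^{-2}\big(I-C(C^TC+\kappa^2I)^{-1}C^T\big).$$

(b) Suppose $C$ has cost $n$, $C'$ is easy, and $C^TC+\kappa^2I$ and $C'^TC'+\kappa^2I$ agree within constant factors as quadratic forms. Then $C$ is easy, by Lemma 5.1.

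(c) A matrix $C$ of cost $n$ is easy exactly when the inverse of
$$K(C)=\begin{pmatrix}\kappa I&C\\-C^T&\kappa I\end{pmatrix}$$
has cost $n$. Indeed, $K(C)(v_1,v_2)=(h_1,h_2)$ is solved by
$$v_2=(C^TC+\kappa^2I)^{-1}(C^Th_1+\kappa h_2),\qquad v_1=(h_1-Cv_2)/\kappa.$$
Also, $\|K(C)^{-1}\|\le1/\kappa$, since $K(C)-\kappa I$ is skew-symmetric.

**LEMMA 5.3 (Low Rank Correction)** *Let $C$ have cost $n$, and let $C'$ be an easy matrix of the same shape. Suppose at most $r$ singular values of $\Delta=C-C'$ exceed $2\kappa$, where $r=\tilde O(\kappa)$ is known. After $\tilde O(\kappa n)$ operations of preprocessing, $C$ is easy with high probability.*

*Proof* Put
$$\Phi=\big(\Delta^T\Delta/(16\kappa^2)\big)^{\lceil\log_2n\rceil}.$$
This matrix has cost $n$, and all but $r$ of its eigenvalues are at most $n^{-2}$. Hence $V=\Phi(\Phi^2+I)^{-1/2}$ satisfies $\|V\|_F^2\le r+1$.

Pad $\Phi$ and $V$ with zero rows to $n_1=\Theta(n)$ rows, where $n_1$ is a power of two. Multiply the rows by independent random signs, and then apply the orthogonal Hadamard matrix, which has cost $n$. By Hoeffding's inequality, with high probability every transformed entry of $V$ has square at most $\ell/n_1$ times the squared norm of its column. Each transformed row therefore has squared norm at most $\ell(r+1)/n_1$.

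Apply Lemma 5.2 to the transformed $\Phi$, with $\alpha=1$ and $q=\ell^2(r+1)/n_1$. We obtain a matrix $W$ of cost $n$ with $s=\tilde O(\kappa)$ rows such that
$$W^TW+I\succeq\tfrac12(\Phi^2+I)\succeq\Delta^T\Delta/(32\kappa^2).\tag{5.1}$$
Tabulate and invert the $s\times s$ matrix $WW^T+I$. Define
$$C''=C'+\Delta W^T(WW^T+I)^{-1}W.$$
Then $C-C''=\Delta(W^TW+I)^{-1}$, whose squared norm is at most $32\kappa^2$ by (5.1). By (b), it suffices to make $C''$ easy.

The displayed factorization gives $K(C'')=K(C')+V_1V_2$, where $V_1$ has $2s$ columns and $V_2$ has $2s$ rows. Both have cost $n$, since $s^2=\tilde O(n)$. Writing $K=K(C')$, we have
$$K(C'')^{-1}=K^{-1}-K^{-1}V_1(I+V_2K^{-1}V_1)^{-1}V_2K^{-1}.$$
Tabulate $I+V_2K^{-1}V_1$ by $2s$ products and invert it. Its inverse equals $I-V_2K(C'')^{-1}V_1$ and so has moderate norm. Negligible errors in the table therefore cause negligible errors in the inverse, and the same is true for $WW^T+I\succeq I$. By (c), $C''$ is easy. The preprocessing takes $\tilde O(sn+s^3)=\tilde O(\kappa n)$ operations. ■

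**THEOREM 5.4 (Fast Solver)** *Let $B$ and $R$ be matrices of the same shape and of cost $n$, with at most $n$ rows and columns. Suppose that*

(i) $B^TB\succeq I/2$;

(ii) *the rank of $B-R$ is at most a known number of order $\tilde O(\kappa)$;*

(iii) *$|R_{ij}|\le2$, and every row and column of $R$ has absolute sum at most $2\sigma$.*

*Then $(B^TB)^{-1}$ has cost $n^{13/9}$, including all preprocessing.*

*Proof* All probabilistic assertions below hold with high probability.

*Sampling a submatrix.* Put $q=8\ell\sigma/\kappa^2=\tilde O(n^{-1/3})$. Form $R_1$ by sampling rows of $R$ as in Lemma 5.2. Then form $R_2$ by sampling columns of $R_1$ in the same way. Since $q\sigma\ge\ell$, Chernoff's bound shows that the sampled positions of any row or column of $R$ have absolute sum at most $4q\sigma$.

The rows of $R$ have squared norm at most $4\sigma$, and the columns of $R_1$ have squared norm at most $8\sigma$. Hence Lemma 5.2 applies to both steps with $\alpha=\kappa$. By (a) and (b), $R$ is easy as soon as $R_2$ is easy. The matrix $R_2$ has cost $n$, has at most $n'=2qn=\tilde O(n^{2/3})$ rows and columns, and has absolute row and column sums at most $4\sigma$.

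*Recovering its large entries.* Assign the columns of $R_2$ independently and uniformly to $\lceil\kappa\rceil$ groups. Multiply $R_2$ by the indicator vector of each group, and estimate each entry by the sum of its row over its group. The expected absolute error is at most $4\sigma/\kappa$, so the error is at most $16\sigma/\kappa$ with probability at least $3/4$. Taking medians over $\ell$ repetitions, we estimate every entry within $\vartheta=20\sigma/\kappa$, inexact products included. This takes $\tilde O(\kappa n+n'^2)=\tilde O(\kappa n)$ operations.

Let $S$ retain the estimates of absolute value at least $2\vartheta$, with zeros elsewhere. A retained entry of $R_2$ has absolute value at least $\vartheta$, and a discarded one at most $3\vartheta$. Thus
$$|(R_2-S)_{ij}|\le\min\{|(R_2)_{ij}|,3\vartheta\}.$$
It follows that $S$ has absolute row and column sums at most $8\sigma$, so $\|S\|\le8\sigma$. It also follows that
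$$\|R_2-S\|_F^2\le12\vartheta\sigma n'=\tilde O(n^{4/3})=\tilde O(\kappa^3).\tag{5.2}$$

*Sparsifying.* Put $\zeta=\kappa^2/(\ell\sigma)$. Form $S'$ by keeping each nonzero entry of $S$ independently with probability $\min\{1,|S_{ij}|/\zeta\}$ and dividing it by that probability. Each entry of $S'-S$ has absolute value at most $\zeta\le\kappa/\ell$ and variance at most $\zeta|S_{ij}|$. Fact 3.2, with $v=8\kappa^2/\ell$, gives $\|S'-S\|\le\kappa$.

The matrix $S'$ has $O(\sigma n'/\zeta)=\tilde O(n^{8/9})$ nonzero entries and norm at most $9\sigma$. By Lemma 5.1 with $M'=I$, the inverse of $S'^TS'+\kappa^2I$ has cost $(\sigma/\kappa)n^{8/9}=n$. Thus $S'$ is easy.

*Returning to $B$.* By (5.2), only $\tilde O(\kappa)$ singular values of $R_2-S$ exceed $\kappa$. Hence only $\tilde O(\kappa)$ singular values of $R_2-S'$ exceed $2\kappa$. Lemma 5.3 makes $R_2$ easy, and therefore $R$ is easy. By (ii), a second application of that lemma makes $B$ easy. Finally, (i) gives
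$$B^TB\preceq B^TB+\kappa^2I\preceq(1+2\kappa^2)B^TB.$$
By Lemma 5.1, $(B^TB)^{-1}$ has cost $\kappa n=n^{13/9}$. ■

**COROLLARY 5.5** *Let $x=x^\pi$ have all $1/x_e$ moderate. Let $w_e\ge1$ be weights, known up to negligible error, with $\sum_ew_e=\tilde O(m)$. Then $(J^T\operatorname{diag}(w)J)^{-1}$ has cost $m^{13/9}$, including all preprocessing.*

*Proof* Choose integers $n_e\in[w_e,w_e+2]$, and put $n=\sum_en_e$ and $\omega_i=\sum_{e\in L(i)}n_e$. Compute $H$ by Algorithm 4.1. Form $B$ by repeating row $e$ of $J$ exactly $n_e$ times, each time multiplied by $\sqrt{w_e/n_e}\le1$. Form $R$ from $J_H$ in the same way. Then $B^TB=J^T\operatorname{diag}(w)J$, and Theorems 4.1 and 4.2 supply the hypotheses of Theorem 5.4. ■

## 6 A PATH-FOLLOWING METHOD

Corollary 5.5 requires a small total weight, which logarithmic barriers for the capacities would not guarantee. We use power penalties instead. Put
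$$p=\Big\lceil\frac2\varepsilon\ln\frac{20m}\varepsilon\Big\rceil,\qquad Z(x)=\sum_{u_e<\infty}\Big(\frac{x_e}{u_e}\Big)^p+\sum_{d_e>0}\Big(\frac{d_e}{x_e}\Big)^p.$$
For a cost scale $\lambda>0$, let $\Psi$ be one of the functions
$$\Psi_0(x)=\sum_ex_e/x_e^0,\qquad\Psi_1(x)=c^Tx/\lambda+Z(x).$$
On the set of positive damped flows, consider
$$f(x)=p^2\Big(\tau\Psi(x)-\sum_e\ln x_e\Big),\qquad0<\tau\le1.$$
Its Hessian defines the norm
$$\|v\|_x^2=p^2\sum_ew_e(v_e/x_e)^2,\qquad w_e=1+\tau x_e^2\,\partial_e^2\Psi(x).\tag{6.1}$$

Each univariate summand $\phi$ of $f$ satisfies $|\phi'''|\le(p+2)\phi''/x_e$ and $\phi''\ge p^2/x_e^2$. Hence $|\phi'''|\le2(\phi'')^{3/2}$, and $f$ is self-concordant. Let $\bar x$ be its minimizer. Let $\nu(x)$ be the Newton decrement, that is, the maximum of $\nabla f(x)^Tv$ over feasible directions with $\|v\|_x\le1$. By [19, Theorems 4.1.13 and 4.1.14], if $\nu=\nu(x)<1$, then the Newton iterate $x^+$ is a positive damped flow and
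$$\|x-\bar x\|_x\le\frac\nu{1-\nu},\qquad\nu(x^+)\le\Big(\frac\nu{1-\nu}\Big)^2.\tag{6.2}$$

**LEMMA 6.1** *If $\nu(x)\le1/4$, then every damped flow $x'$ with $\Psi(x')<\infty$ satisfies*
$$\tau\Psi(x)+\tfrac12\sum_ex'_e/x_e\le\tau\Psi(x')+2m.\tag{6.3}$$

*Proof* Convexity and the optimality of $\bar x$ give
$$\tau(\Psi(\bar x)-\Psi(x'))\le\tau\nabla\Psi(\bar x)^T(\bar x-x')=m-\sum_ex'_e/\bar x_e.$$
By (6.2), $\|x-\bar x\|_x\le1/3$, so $\bar x\le2x$. Also, $\tau\nabla\Psi(x)=p^{-2}\nabla f(x)+(1/x_e)_e$. By convexity and the Cauchy–Schwarz inequality,
$$\tau(\Psi(x)-\Psi(\bar x))\le\frac1{12p^2}+\frac{\sqrt m}{3p}\le m.$$
Adding the two estimates proves the lemma. ■

The algorithm stores a routing $\pi$, and its iterate is the exact flow $x=x^\pi$, which it knows up to negligible error. With $X=\operatorname{diag}(x)$,
$$x^+=x-p^{-2}XJ\big(J^T\operatorname{diag}(w)J\big)^{-1}J^TX\nabla f(x).\tag{6.4}$$
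A *Newton step* evaluates (6.4) by Corollary 5.5 and stores the proportions in which the computed vector leaves the *O*-nodes. In this way, errors in the balance equations do not accumulate.

**ALGORITHM 6.1 (Path Following)** *Let $\alpha=1/(10p\sqrt m)$ and $\tau_0=(mU/\delta)^{-Cp}$, where $C$ is a sufficiently large absolute constant. Perform Steps* 1–3 *for each power of two $\lambda\in[\delta/(10m),U^3]$.*

Step 1 *Start with $x=x^0$, $\Psi=\Psi_0$ and $\tau=1$. Until $\tau=\tau_0$, replace $\tau$ by $\max\{\tau_0,(1-\alpha)\tau\}$ and make a Newton step.*

Step 2 *Replace $\Psi$ by $\Psi_1$ and make a Newton step.*

Step 3 *Until $\tau=1$, replace $\tau$ by $\min\{1,(1+\alpha)\tau\}$ and make a Newton step.*

*Before each Newton step in Steps* 2 *and* 3, *and at the end, abandon the run if the computed value of $\tau Z(x)$ exceeds $15m/\varepsilon$. Return the cheapest result of the completed runs, if there is one.*

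**THEOREM 6.2** *On a $U$-regular damped network, Algorithm* 6.1 *has the following properties with high probability.*

(i) *It takes $\tilde O(m^{35/18})$ operations, and all $1/x_e$ remain moderate.*

(ii) *If a damped flow $x^*$ satisfies $d\le x^*\le u$, then the algorithm returns a routing whose flow satisfies*
$$e^{-\varepsilon/2}d\le x\le e^{\varepsilon/2}u,\qquad c^Tx\le(1+\varepsilon)c^Tx^*+\delta.$$

(iii) *If $d=0$ and $u=\infty$, then $c^Tx\le c^Tx^*+\delta$ for every damped flow $x^*$.*

*Proof* (i) We show that $\nu\le1/4$ before each Newton step and $\nu\le1/8$ after it. Initially $\nabla f(x^0)=0$.

Multiplying $\tau$ by $1+a$, where $|a|\le\alpha$, changes the gradient to $(1+a)\nabla f+ap^2(1/x_e)_e$. The Hessian is unchanged in Step 1 and does not decrease in Step 3. The new decrement is therefore at most $(1+\alpha)/8+\alpha p\sqrt m<1/4$.

At the end of Step 1, (6.3) with $x'=x^0$ gives $1/(6mU)\le x_e\le U^2$. Our choice of $\tau_0$ thus ensures $p\tau_0\|X\nabla\Psi_j(x)\|\le1/16$ for $j=0,1$. The switch in Step 2 does not decrease the Hessian, so it raises the decrement by at most $1/8$.

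By (6.2), an exact Newton step reduces a decrement of at most $1/4$ to at most $1/9$. Applying (6.3) with $x'=x^0$ shows that $\tau\Psi$ and the reciprocals of all coordinates are moderate at both $x$ and $x^+$. Hence the first three derivatives of $f$ are moderate near these points. The stored routing differs negligibly from that of $x^+$. Since $\|(I-P^T)^{-1}\|_1\le1/\eta$, so does its flow. The new decrement is thus at most $1/8$, completing the induction.

In Step 1, all $w_e=1$. In the other steps, (6.1) and the abandonment rule give
$$\sum_ew_e\le m+2p^2\tau Z(x)=\tilde O(m).$$
Corollary 5.5 therefore applies to every Newton step. There are $\tilde O(1)$ runs, each with $O(\alpha^{-1}\log(1/\tau_0))=\tilde O(\sqrt m)$ steps, and $1/2+13/9=35/18$.

(ii) Every completed run has $Z(x)\le20m/\varepsilon$, which gives the stated bounds on $x$ by the choice of $p$. Put $g=\varepsilon c^Tx^*+\delta$. Since $c^Tx^*\le U^3$, some run has $g/(10m)\le\lambda\le g/(5m)$. As $Z(x^*)\le2m$, (6.3) shows that throughout Steps 2 and 3 of this run,
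$$\tau Z(x)\le c^Tx^*/\lambda+4m\le12m/\varepsilon.$$
The run is therefore completed. At $\tau=1$, (6.3) gives $c^Tx\le c^Tx^*+4m\lambda\le c^Tx^*+4g/5$. The remaining $g/5$ covers the negligible errors made in comparing runs.

(iii) Here $Z=0$, so no run is abandoned. A run with $\lambda\le\delta/(5m)$ ends with $c^Tx\le c^Tx^*+2\delta/5$ by (6.3). ■

## 7 REMOVING THE DAMPING

*Proof of Theorem* 2.1 (i) Let $x^*$ be an optimal flow with entries at most $U$. Regard an *O*-node with one leaving arc as a *D*-node. Replace each *O*-node with more than two leaving arcs by a binary tree, whose new arcs have no costs or bounds. There are now at most $2m$ arcs, and $x^*$ extends with inflow at most $mU$ at each node. Put
$$\delta_1=\frac\delta{8m},\qquad c_0=\frac\delta{12m^2U},\qquad\eta=\frac{c_0\delta_1}{3mU^2}.$$

For each node $i\ne0$, add a *feeder*. This is an *O*-node with supply $\delta_1$ and two arcs without costs or bounds, one to $i$ and one to $0$. Then add $c_0$ to every cost, obtaining $c'$, and damp the network by $\eta$. Under the even routing, every node has throughput at least $\delta_1/4$. The damped network is therefore $(mU/\delta)^{O(1)}$-regular, and it has $O(m)$ arcs.

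Let the feeder of $i$ send $\eta x^*(E(i))/(1-\eta)\le\delta_1$ to $i$, where $E(i)$ excludes the feeder arc. This replaces exactly the amount lost by damping. Thus $x^*$ extends to a damped flow within the bounds, with $\|x^*\|_1\le3m^2U$ and $c'^Tx^*\le\mathrm{OPT}+\delta/4$.

Apply Theorem 6.2 with $\delta/4$ in place of $\delta$. The resulting flow satisfies
$$c'^Tx\le(1+\varepsilon)\mathrm{OPT}+5\delta/8\le3mU^2.$$
Since $c'\ge c_0$, we get $\eta\|x\|_1\le\delta_1$. After the feeders are deleted, each undamped balance equation is thus violated by at most $\delta_1$. Contracting the trees increases this to at most $\delta/8$.

We output $\pi_e\tilde y_{t(e)}$ on the original arcs, where $\tilde y$ approximates the throughputs with negligible relative error. This vector is positive and satisfies (2.2) exactly. The slack in the preceding estimates, together with $1-\varepsilon<e^{-\varepsilon/2}$ and $e^{\varepsilon/2}<1+\varepsilon$, absorbs the error. A union bound makes the total failure probability at most $\delta$. We stop the algorithm if it exceeds its operation bound.

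(ii) Feed $s$ from a new *O*-node with supply $U$, through an arc of capacity $u_s$, and give that node a second arc to $0$. For each $F=\delta(1+\varepsilon)^j\le U$, $j\ge0$, impose the lower bound $F$ on the arc into $s$ and run (i) with zero costs. Discard any output that is not a $\delta$-flow or that exceeds $(1+\varepsilon)u$.

Take the remaining output of greatest value, restrict it to the original network, and divide it by $1+\varepsilon$. If no output remains, return zero. If $\mathrm{OPT}\ge\delta$, some $F$ lies in $[\mathrm{OPT}/(1+\varepsilon),\mathrm{OPT}]$ and is feasible. The value obtained is then at least $(1-\varepsilon)(1+\varepsilon)^{-2}\mathrm{OPT}\ge(1-3\varepsilon)\mathrm{OPT}$. If $\mathrm{OPT}<\delta$, any nonnegative value suffices. Replacing $\varepsilon$ by $\varepsilon/3$ proves the claim.

(iii) Repeat the proof of (i) with $\varepsilon=1/2$, using Theorem 6.2(iii). ■

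*Proof of Corollary* 2.2 Create an *O*-node with unit supply for each state, and a *D*-node for each state–action pair. The arc that chooses an action costs one minus its reward. The *D*-node sends the fraction $1-\gamma$ to the sink and divides the rest according to the transition probabilities. Routings are then stationary policies, and the cost of a routing's flow is the sum over all states of the policy's expected discounted cost.

Put $\zeta=\delta(1-\gamma)^2/(10m)$, and move every ratio smaller than $\zeta$ onto the arc to the sink. This changes the value of any policy at any state by at most $m\zeta/(1-\gamma)^2$. The resulting instance of Problem C has $O(m)$ arcs and is $(1/\zeta)$-bounded. Apply Theorem 2.1(iii) with accuracy $\zeta$, and take the routing of the returned $\zeta$-flow.

Under any routing, a unit of material traverses at most $2/(1-\gamma)$ arcs in expectation. There are at most $2m$ nodes, so the exact flow of our routing differs from the returned vector by at most $4m\zeta/(1-\gamma)$ in the 1-norm. Its cost exceeds the optimum by at most $5m\zeta/(1-\gamma)$. The excess costs at the individual states are nonnegative, so each obeys the same bound. Restoring the small ratios adds at most $2m\zeta/(1-\gamma)^2$, and the total is less than $\delta$. ■

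## 8 FINAL REMARKS

We have shown that distribution networks with arbitrary recycling can be optimized, within the tolerances of Theorem 2.1, in a subquadratic number of operations. The main structural fact is Theorem 4.1: however often material is recycled, the relative influence of a routing decision on an arc is bounded by twice the probability that the material on that arc has passed the decision. Three questions remain open.

(1) Can the Newton system be solved in nearly linear time? This would lower the exponent to $3/2$.

(2) Does a similar bound hold when the ratios at a *D*-node may sum to more than one? Our estimate $|\rho_j|\le1$ uses the fact that no material is created.

(3) Which networks containing both distribution and assembly nodes admit a subquadratic method?
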